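# How many centroids are needed when the distance is unknown?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centroid is computed without reference to any distance, yet it solves the single facility minisum problem within a factor $\sigma+1$ for all gauges of skewness at most $\sigma$. We show that demand can be summarised without knowing the gauge for any number $p$ of facilities and to any accuracy. Every finite weighted set in $\mathbb R^d$ can be split into at most $C_d(\sigma/\varepsilon)^{d+1}p^d$ zones whose centroids reproduce the cost of any $p$ facilities up to a relative error $\varepsilon$, simultaneously for all gauges of skewness at most $\sigma$. Here $C_d$ depends only on $d$. The result extends to prescribed facility loads when demand may be split, and for fixed $d$ the zones are found in polynomial time.

For fixed $d$, $\sigma$ and $\varepsilon$ the order $p^d$ is optimal, since fewer than $p^d$ zones may force an unbounded error, already for norms. Even if centroids are replaced by arbitrary weighted points, $p^{(d+1)/2-o(1)}$ of them are needed in the worst case.

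**Keywords:** $p$-median; Centroid; Gauge; Demand point aggregation; Coreset

## 1. Introduction

The continuous $p$-median problem, or multi-source Weber problem, is the basic model for placing several facilities. Its data are a finite set of destinations $A\subset\mathbb R^d$ with weights $w_a>0$ of sum 1, and a gauge $\nu$, i.e. a finite, convex, positively homogeneous function that is positive outside the origin. One looks for locations $X=(x_1,\dots,x_p)$, not necessarily distinct, that minimise

$$f_\nu(X)=\sum_{a\in A}w_a\min_j\nu(a-x_j).\tag{1}$$

We write $f^*_\nu$ for the optimal value. The gauge has *skewness at most* $\sigma$ if $\nu(-v)\le\sigma\nu(v)$ for all $v$, so that norms correspond to $\sigma=1$.

For $p=1$, Plastria (2016) proved that the centroid $g=\sum_a w_aa$ satisfies

$$f_\nu(g)\le(\sigma+1)f^*_\nu.\tag{2}$$

The point $g$ does not depend on $\nu$. One computation therefore gives a guarantee for all these gauges together, however elongated their unit balls may be. We ask whether anything of this kind is possible for several facilities.

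For $p>1$ centroids are mainly used to aggregate demand. A *zoning* is a partition of $A$ into subsets called zones. Each zone $Z$ is replaced by its centroid $g_Z=\sum_{a\in Z}w_aa/w_Z$, with weight $w_Z=\sum_{a\in Z}w_a$, and (1) becomes

$$\tilde f_\nu(X)=\sum_Zw_Z\min_j\nu(g_Z-x_j).$$

Such a summary is often made once, before a distance model has been chosen, and then used in many studies. It should thus be accurate for all gauges.

Aggregation errors have been studied at least since Hillsman and Rhoda (1978); see the survey by Francis, Lowe, Rayco, and Tamir (2009). Zhao and Batta (1999) and Plastria (2001) analyse the use of centroids. Francis, Lowe, and Rayco (1996) treat rectilinear distance with a grid obtained from median problems on the two axes.

In computer science an aggregate with small relative error is called a coreset. Har-Peled and Kushal (2007) obtained coresets of size $O(p^2/\varepsilon^d)$ for Euclidean distance in fixed dimension. Load constraints were added by Huang, Jiang, and Vishnoi (2019) and Braverman et al. (2022). Without such constraints, sizes nearly linear in $p$ are known for Euclidean distance and for any one metric of bounded doubling dimension (Feldman & Langberg, 2011; Cohen-Addad, Saulpic, & Schwiegelshohn, 2021). All these constructions take the distance as input.

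Arbitrarily elongated distances do occur in projective clustering and in Gaussian mixtures, where each cluster has its own shape. There small coresets may fail to exist (Har-Peled, 2004). The bounds of Varadarajan and Xiao (2012) and Feldman, Kfir, and Wu (2019) assume bounded integer coordinates and grow with $|A|$. We know of no earlier bound that is independent of $A$ and $w$ and holds for $p$ facilities and all norms at once.

It is easy to see that ignoring the distance has a price.

**Lemma 1.** *For all $d$ and $p$ there is a set of $p^d$ equally weighted destinations such that, for every zoning with fewer than $p^d$ zones, the ratio $\tilde f_\nu(X)/f_\nu(X)$ is unbounded over norms $\nu$ and locations $X$. (A positive number divided by zero counts as infinite.)*

**Proof.** We may assume $p\ge2$. Let $n=p^d$, $T=\{n,n^2,\dots,n^p\}$ and $A=T^d$. Some zone $Z$ has two members that differ in a coordinate $i$. If $t$ is the largest $i$th coordinate in $Z$, that of $g_Z$ lies strictly between $t/n$ and $t$, and so is not in $T$.

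Place the facilities at the points of $T$ on the $i$th axis and take

$$\nu(v)=|v_i|+\theta\sum_{l\ne i}|v_l|.\tag{3}$$

As $\theta\downarrow0$, $f_\nu(X)$ tends to zero, while $\tilde f_\nu(X)$ stays above a positive constant. □

Our main result, Theorem 7, is that this example is the worst one up to a factor independent of $p$. For any destinations and weights there is a zoning with at most $C_d(\sigma/\varepsilon)^{d+1}p^d$ zones such that

$$|\tilde f_\nu(X)-f_\nu(X)|\le\varepsilon f_\nu(X)$$

for all $X$ and all gauges of skewness at most $\sigma$. In the plane, for fixed $\sigma$ and $\varepsilon$, the worst-case number of centroids is thus of order exactly $p^2$.

In Section 2 we find an oblique grid that suits all gauges. In Section 3 we refine it to any accuracy. Section 4 discusses what cannot be improved.

## 2. Comparison of the $p$-median and a grid in value

For $u\in\mathbb R^d$ let $\varphi(u)$ be the optimal value of the $p$-median problem on the real line for the numbers $\langle u;a\rangle$ with weights $w_a$. On a line, a median of each group may be chosen among its members. Hence

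$$\varphi(u)=\min_m\sum_{a\in A}w_a|\langle u;a-m(a)\rangle|,\tag{4}$$

where $m$ ranges over the maps $A\to A$ taking at most $p$ values.

The function $\varphi$ need not be convex, and it may vanish in several directions. Nevertheless the maximal determinant argument behind Auerbach's lemma can be applied to it.

**Lemma 2.** *There is a basis $u_1,\dots,u_d$ of $\mathbb R^d$ such that every $u=\sum_i\alpha_iu_i$ satisfies*

$$|\alpha_i|\,\varphi(u_i)\le\varphi(u)\qquad(i=1,\dots,d).\tag{5}$$

*For fixed $d$ and rational data it can be found in polynomial time.*

**Proof.** The coordinate hyperplanes and the hyperplanes $\{u\mid\langle u;a-b\rangle=0\}$, for distinct $a,b\in A$, divide $\mathbb R^d$ into closed pointed polyhedral cones. Let $E$ contain one nonzero vector from each extreme ray of these cones. This finite set spans $\mathbb R^d$.

Among the bases contained in $E$, keep those having the largest number of members on which $\varphi$ vanishes. Among these, choose one that maximises

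$$|\det(u_1,\dots,u_d)|\Big/\prod_{i:\,\varphi(u_i)>0}\varphi(u_i).$$

First let $u\in E$. We may assume $\alpha_i\neq0$ and $\varphi(u_i)>0$. Replacing $u_i$ by $u$ gives a basis and multiplies the determinant by $\alpha_i$. The first selection rule then gives $\varphi(u)>0$, and the second gives $|\alpha_i|/\varphi(u)\le1/\varphi(u_i)$. This is (5).

Any other $u$ may be written as $\sum_e\mu_ee$, with $\mu_e\ge0$ and with all the $e\in E$ involved lying in one cone. On that cone each function $|\langle\,\cdot\,;a-b\rangle|$ is linear. Taking $m$ optimal for $u$ in (4), and writing $\alpha_i(e)$ for the coordinates of $e$, we get

$$
\begin{aligned}
\varphi(u)&=\sum_e\mu_e\sum_aw_a|\langle e;a-m(a)\rangle|\ \ge\ \sum_e\mu_e\varphi(e)\\
&\ge\sum_e\mu_e|\alpha_i(e)|\,\varphi(u_i)\ \ge\ |\alpha_i|\,\varphi(u_i).
\end{aligned}
$$

Each extreme ray lies on a line determined by $d-1$ of the hyperplanes, so $|E|=O(|A|^{2d-2})$. The values of $\varphi$ are found by dynamic programming on the line, and for fixed $d$ all bases in $E$ can be enumerated in polynomial time. □

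Fix such a basis. For each $i$ choose an optimal set $M_i\subset\mathbb R$ of at most $p$ medians for the numbers $\langle u_i;a\rangle$. Partition $\mathbb R$ into intervals by assigning each number to a nearest element of $M_i$, with ties going to the left.

In the coordinates $\langle u_i;\cdot\rangle$, the products of these intervals partition $\mathbb R^d$ into at most $p^d$ convex *boxes*. Each box contains exactly one point $c$ with $\langle u_i;c\rangle\in M_i$ for all $i$, called its *node*. Let $c(a)$ be the node of the box containing $a$.

Put $I=\{i\mid\varphi(u_i)>0\}$. On the subspace $L=\{v\mid\langle u_i;v\rangle=0\text{ for }i\notin I\}$ define the norm

$$\|v\|_*=\sum_{i\in I}\frac{|\langle u_i;v\rangle|}{\varphi(u_i)}.$$

By construction $\sum_aw_a|\langle u_i;a-c(a)\rangle|=\varphi(u_i)$ for every $i$. It follows that $a-c(a)\in L$, and that the numbers $r_a=\|a-c(a)\|_*$ satisfy

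$$\sum_{a\in A}w_ar_a=|I|\le d.\tag{6}$$

No gauge has been used so far, but this single norm controls all of them.

**Theorem 3.** *For every $\sigma\ge1$ and every gauge $\nu$ of skewness at most $\sigma$,*

$$\nu(v)\le\sigma f^*_\nu\,\|v\|_*\qquad(v\in L).\tag{7}$$

*In particular $\sum_aw_a\nu(a-c(a))\le d\sigma f_\nu^*$.*

**Proof.** Let $u=\sum_i\alpha_iu_i$ be a subgradient of $\nu$ at $v$. Then $\langle u;v\rangle=\nu(v)$ and $\langle u;z\rangle\le\nu(z)$ for all $z$, whence $|\langle u;z\rangle|\le\sigma\nu(z)$. For any $X$ this gives

$$\varphi(u)\le\sum_aw_a\min_j|\langle u;a-x_j\rangle|\le\sigma f_\nu(X),$$

so $\varphi(u)\le\sigma f^*_\nu$. By (5),

$$\nu(v)=\sum_{i\in I}\alpha_i\langle u_i;v\rangle\le\varphi(u)\|v\|_*\le\sigma f^*_\nu\|v\|_*.$$

The last claim follows from (6). □

Thus every planar demand has an oblique $p\times p$ grid of facilities, with a fixed allocation, that costs at most twice the optimal $p$-median value in every norm.

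## 3. Comparison of the destinations and their centroids in value

We now include the loads of the facilities. An *allocation* $y$ sends a fraction $y_{aj}\ge0$ of the demand of $a$ to facility $j$, where $\sum_jy_{aj}=1$. Its *loads* are $t_j=\sum_aw_ay_{aj}$, and its cost is

$$F_\nu(X,y)=\sum_a\sum_jw_ay_{aj}\,\nu(a-x_j).$$

For $t\ge0$ with $\sum_jt_j=1$, let $f_\nu(X,t)$ be the least cost of an allocation with loads $t$. Then $f_\nu(X)=\min_tf_\nu(X,t)$.

The same quantities for the centroids of a zoning are denoted by $\tilde F_\nu$ and $\tilde f_\nu$. An allocation of the centroids defines an allocation of $A$ with the same loads, by $y_{aj}=y_{Zj}$ for $a\in Z$. We call such allocations *zonal*.

Given $\sigma\ge1$ and $0<\varepsilon<1$, set

$$\eta=\frac\varepsilon5,\quad\delta=\frac\eta{d\sigma},\quad R=2^d\left\lceil\frac{2d}\delta\right\rceil^{d-1},\quad H=\frac{7d^3\sigma}\eta,\quad\tau=\frac\delta{6HRp^d}.\tag{8}$$

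Within each box we group the destinations first by direction from the node and then by distance from it. This use of rays and batches follows Har-Peled and Kushal (2007).

*Sectors.* The unit sphere of $(L,\|\cdot\|_*)$ can be partitioned into at most $R$ pieces of diameter at most $\delta$. Indeed, in suitable coordinates it is the $\ell_1$ sphere of $\mathbb R^{|I|}$. Fix the signs of all coordinates, and confine each of the first $|I|-1$ absolute values to one of $\lceil2d/\delta\rceil$ equal subintervals of $[0,1]$. These coordinates then vary by at most $\delta/2$ in total, and hence so does the last one.

A *sector* $S$ is a nonempty class of destinations with $r_a>0$ that have the same node $c$ and whose directions $(a-c)/r_a$ lie in the same piece. Let $a_S\in S$ have the largest $r_a$, denote this value by $r_S$, and put $e_S=(a_S-c)/r_S$. The segment $[c,a_S]$ is the *axis* of $S$. It lies in the box of $c$, and

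$$\|a-(c+r_ae_S)\|_*\le\delta r_a\qquad(a\in S).\tag{9}$$

*Zones.* Each destination with $r_a=0$ forms a zone by itself. Each sector is sorted by increasing $r_a$ and split into consecutive zones. Each zone in turn is taken as long as possible, subject to being a singleton or satisfying

$$\sum_{a\in Z}w_ar_a\le\tau.\tag{10}$$

Over two consecutive zones of a sector this sum exceeds $\tau$. By (6) and (8), the number of zones is therefore at most

$$p^d+Rp^d+\frac{2d}\tau\le C_d\left(\frac\sigma\varepsilon\right)^{d+1}p^d,\tag{11}$$

where $C_d$ depends only on $d$.

There may be of the order of $p^{d+1}$ pairs formed by a sector and a facility, and we cannot afford an error from each of them. The next two lemmas show that, for all but $O(p^d)$ pairs, the distance to the facility is nearly affine along the axis. We say that a hyperplane *cuts* a set if it strictly separates two of its points.

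**Lemma 4.** *A hyperplane cuts at most $dp^{d-1}$ boxes.*

**Proof.** Write the hyperplane as $\sum_i\beta_iz_i=\gamma$ in the grid coordinates. Number the intervals on each axis in a direction in which $\beta_iz_i$ does not decrease. Suppose that all indices of a box $B'$ exceed the corresponding indices of a box $B$. If $B$ is cut, it has a point where $\sum_i\beta_iz_i>\gamma$. This inequality then holds throughout $B'$, which is not cut.

So each line of direction $(1,\dots,1)$ in the index set contains at most one cut box. The set $\{1,\dots,p\}^d$ is covered by at most $dp^{d-1}$ such lines. □

**Lemma 5.** *For each gauge $\nu$ of skewness at most $\sigma$ there are at most $H$ hyperplanes with the following property. If none of them cuts a given nondegenerate segment, there is a linear function $\ell$ with $\ell\le\nu$ on $\mathbb R^d$ and $\ell\ge(1-\eta)\nu$ on the segment.*

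**Proof.** The norm $N(v)=\max\{\nu(v),\nu(-v)\}$ satisfies $\nu\le N\le\sigma\nu$. By Auerbach's lemma there are coordinates in which $\|v\|_\infty\le N(v)\le\|v\|_1$. Let $m=\lceil2d\sigma/\eta\rceil$. Take the hyperplanes $v_l=0$, together with the hyperplanes $mv_i=kv_l$ for $i\ne l$ and integers $|k|\le m$. Their number is at most $d^2(2m+1)\le H$.

Let $z\ne0$ be a relative interior point of an uncut segment. Any closed halfspace that is bounded by one of the hyperplanes and contains $z$ contains the whole segment.

Choose $l$ with $|z_l|=\|z\|_\infty$. After reversing this coordinate if necessary, which preserves the family of hyperplanes, we have $z_l>0$. There are integers $-m\le k_i<m$ such that

$$v_l\ge0,\qquad k_iv_l\le mv_i\le(k_i+1)v_l\quad(i\ne l)$$

holds for $v=z$, and hence for every $v$ in the segment. The point $v'=(v_l/z_l)z$ satisfies the same inequalities and has $v'_l=v_l$. Therefore

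$$N(v-v')\le\frac{dv_l}m\le\frac{d\sigma}m\nu(v)\le\frac\eta2\nu(v).$$

Let $\ell\le\nu$ be linear with $\ell(z)=\nu(z)$. Then $\ell(v')=\nu(v')$, and

$$\nu(v)-\ell(v)\le\nu(v-v')+\ell(v'-v)\le2N(v-v')\le\eta\,\nu(v).\qquad\square$$

It remains to bound the error along one axis. For a zone $Z$ of a sector $S$ and a function $\psi$ on $[0,r_S]$, put

$$\bar r_Z=\frac1{w_Z}\sum_{a\in Z}w_ar_a,\qquad J_Z(\psi)=\sum_{a\in Z}w_a\psi(r_a)-w_Z\psi(\bar r_Z).$$

The functional $J_Z$ is linear, vanishes on affine functions and is nonnegative on convex ones.

**Lemma 6.** *Let $\psi_1,\dots,\psi_p$ be convex and $\Lambda$-Lipschitz on $[0,r_S]$, and let all but at most $k$ of them be affine. Then*

$$\sum_{Z\subset S}J_Z(\psi_j)\le2\Lambda\tau\quad\text{for each }j,\qquad\sum_{Z\subset S}\Big|J_Z\big(\min_j\psi_j\big)\Big|\le(4k+2)\Lambda\tau.$$

**Proof.** Zones on which $r_a$ is constant contribute nothing. Any other zone satisfies (10), and its values $r_a$ span a nondegenerate interval. Let $s_Z^-$ be the right slope of $\psi_j$ at the left end of this interval, and $s_Z^+$ the left slope at the right end.

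Subtracting the tangent at the left end leaves a function that lies between $0$ and $(s_Z^+-s_Z^-)r$ on the interval. Hence $J_Z(\psi_j)\le(s_Z^+-s_Z^-)\tau$. The intervals have disjoint interiors, so by convexity these slope differences sum to at most $2\Lambda$. This proves the first bound.

Let $\Psi$ be the sum of the non-affine $\psi_j$, and write

$$\min_j\psi_j=\Psi-\max_j(\Psi-\psi_j).$$

Each $\Psi-\psi_j$ is convex, because $\psi_j$ is either affine or a term of $\Psi$. The two functions on the right are thus convex, with Lipschitz constants $k\Lambda$ and $(k+1)\Lambda$. Applying the first bound to each of them gives the second. □

We can now prove the main result.

**Theorem 7.** *Let $A\subset\mathbb R^d$ be any finite weighted set, and let $p\ge1$, $\sigma\ge1$ and $0<\varepsilon<1$. There is a zoning with at most $C_d(\sigma/\varepsilon)^{d+1}p^d$ zones such that, for every gauge $\nu$ of skewness at most $\sigma$ and every choice $X$ of $p$ locations:*

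*(i) for all loads $t$,*

$$(1-\varepsilon)f_\nu(X,t)\le\tilde f_\nu(X,t)\le(1+\varepsilon)f_\nu(X,t),$$

*and the same inequalities hold between $f_\nu(X)$ and $\tilde f_\nu(X)$;*

*(ii) for all zonal allocations $y$,*

$$(1-\varepsilon)F_\nu(X,y)\le\tilde F_\nu(X,y)\le F_\nu(X,y).$$

*For fixed $d$ and rational data the zoning can be computed in polynomial time.*

**Proof.** Take the zoning constructed above, whose size is bounded by (11). After Lemma 2 and the choice of the $M_i$, its construction needs only linear algebra, rounding and sorting.

Fix $\nu$ and $X$, and put

$$\Lambda=\sigma f_\nu^*,\qquad\Delta=d\delta\Lambda=\eta f_\nu^*.$$

Applying (7) to $v$ and $-v$, we have for every $z\in\mathbb R^d$

$$|\nu(z+v)-\nu(z)|\le\Lambda\|v\|_*\qquad(v\in L).\tag{12}$$

*Modified distances.* Call a pair $(S,j)$ *critical* if the axis of $S$ is cut by one of the hyperplanes of Lemma 5 translated by $x_j$. Let $k_S$ be the number of critical pairs involving $S$. A hyperplane that cuts an axis also cuts its box, and a box has at most $R$ sectors. So Lemma 4 gives

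$$\sum_Sk_S\le p\cdot H\cdot dp^{d-1}\cdot R=dHRp^d.\tag{13}$$

For a sector $S$ with node $c$ and for $0\le r\le r_S$, define $\psi_{Sj}(r)=\nu(c+re_S-x_j)$ if $(S,j)$ is critical. Otherwise define $\psi_{Sj}(r)=\ell(c+re_S-x_j)$, with $\ell$ given by Lemma 5 for the segment $[c-x_j,a_S-x_j]$.

Since $\nu(\pm e_S)\le\Lambda$ and $\ell\le\nu$, every $\psi_{Sj}$ is convex and $\Lambda$-Lipschitz. It is affine unless the pair is critical, and

$$(1-\eta)\,\nu(c+re_S-x_j)\le\psi_{Sj}(r)\le\nu(c+re_S-x_j).\tag{14}$$

We take $\psi_{Sj}(r_a)$ as the modified distance from $a\in S$ to facility $j$, and $\psi_{Sj}(\bar r_Z)$ as the modified distance from the centroid of $Z\subset S$. Singleton zones with $r_a=0$ keep their true distances in both problems.

By (9), (12) and (14),

$$(1-\eta)\,\nu(a-x_j)-\Lambda\delta r_a\le\psi_{Sj}(r_a)\le\nu(a-x_j)+\Lambda\delta r_a.$$

Averaging (9) over $Z$ gives $\|g_Z-(c+\bar r_Ze_S)\|_*\le\delta\bar r_Z$. The same inequalities therefore hold with $g_Z$ and $\bar r_Z$ in place of $a$ and $r_a$. Summing and using (6), we find that any allocation, of the destinations or of the centroids, with true cost $V$ has a modified cost $G$ satisfying

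$$(1-\eta)V-\Delta\le G\le V+\Delta.\tag{15}$$

*Proof of (i).* Let $V=f_\nu(X,t)$ and $\tilde V=\tilde f_\nu(X,t)$, and let $G$ and $\tilde G$ be the corresponding least modified costs with loads $t$. Taking minima shows that (15) holds for $(V,G)$ and for $(\tilde V,\tilde G)$.

By linear programming duality, the least cost of an allocation with loads $t$ and distances $q_{aj}$ equals

$$\max_{\lambda\in\mathbb R^p}\Big\{\sum_j\lambda_jt_j+\sum_aw_a\min_j(q_{aj}-\lambda_j)\Big\}.$$

For each $\lambda$, the expressions to be maximised for $G$ and for $\tilde G$ differ by

$$\sum_S\sum_{Z\subset S}J_Z\big(\min_j(\psi_{Sj}-\lambda_j)\big).$$

There are at most $Rp^d$ sectors. Lemma 6, (13) and (8) thus yield

$$|G-\tilde G|\le\sum_S(4k_S+2)\Lambda\tau\le6dHRp^d\Lambda\tau=\Delta.\tag{16}$$

Since $\Delta=\eta f^*_\nu\le\eta V$, it follows from (15) and (16) that

$$\tilde V\ge\tilde G-\Delta\ge(1-\eta)V-3\Delta\ge(1-4\eta)V\tag{17}$$

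and

$$(1-\eta)\tilde V\le\tilde G+\Delta\le V+3\Delta\le(1+3\eta)V.$$

As $\eta=\varepsilon/5<1/5$, we have $(1+3\eta)/(1-\eta)\le1+\varepsilon$. This proves the bounds for given $t$, and minimising over $t$ completes (i).

*Proof of (ii).* The upper bound is the convexity of $\nu$. For the lower bound, let $V,\tilde V,G,\tilde G$ now be the true and modified costs of the zonal allocation $y$. Only critical pairs contribute to $G-\tilde G$, so by Lemma 6 and (13)

$$G-\tilde G=\sum_S\sum_j\sum_{Z\subset S}y_{Zj}J_Z(\psi_{Sj})\le2\Lambda\tau\sum_Sk_S\le\Delta.$$

Again $f^*_\nu\le V$, and (17) applies. □

**Corollary 8.** *For the zoning of Theorem 7 and every gauge $\nu$ of skewness at most $\sigma$, the following hold.*

*(a) Impose any constraints on the locations and the loads. An optimal solution of the aggregated problem, with its zonal allocation, has a true cost of at most $(1+\varepsilon)/(1-\varepsilon)$ times the true constrained optimum.*

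*(b) Serving each zone from its own centroid costs*

$$\sum_Z\sum_{a\in Z}w_a\nu(a-g_Z)\le(\sigma+1)\frac{1+\varepsilon}{1-\varepsilon}\,f^*_\nu.$$

**Proof.** Let $(X,y)$ be optimal for the aggregated problem and let $(X',t')$ be feasible. Then

$$(1-\varepsilon)F_\nu(X,y)\le\tilde F_\nu(X,y)\le\tilde f_\nu(X',t')\le(1+\varepsilon)f_\nu(X',t'),$$

which proves (a). Without constraints we may choose $y$ to send each zone to a single facility. Applying (2) within each zone then gives (b). □

For large $n=|A|$ the enumeration in Lemma 2 need not be run on all of $A$. Properties (i) and (ii) are preserved under unions of weighted sets; for (i), minimise over the ways of dividing the loads between the parts. Their error factors multiply when centroids are aggregated again. The merge-and-reduce scheme of Har-Peled and Mazumdar (2004) therefore applies: aggregate along a balanced binary tree with accuracy $\varepsilon/(8\lceil\log_2n\rceil)$, and once more at the root with accuracy $\varepsilon/2$. This only changes $C_d$, and for fixed $d$ it takes $n\,(p\sigma\varepsilon^{-1}\log n)^{O(1)}$ arithmetic operations.

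## 4. Can fewer points do?

By Lemma 1 the power $p^d$ in Theorem 7 cannot be lowered. For Corollary 8(b) this is so even for evenly spread demand and norms whose elongation is of order $p$.

Indeed, take $A=\{1,\dots,p\}^d$ with equal weights, and the $d$ norms (3) with $\theta=1/(4Kd^2p)$, where $K\ge1$. Each has $f^*_\nu\le\theta dp$. If serving the zones from their centroids costs at most $Kf^*_\nu$ in each of these norms, it costs at most $1/4$ in the rectilinear norm. But in each zone, all members except possibly one are at rectilinear distance at least $1/2$ from the centroid. So there are at least $p^d/2$ zones.

The bound on the skewness cannot be dropped either.

**Lemma 9.** *Let $p=1$ and let $A$ be the vertex set of a convex polygon. If a zoning satisfies $\tilde f_\nu\ge(1-\varepsilon)f_\nu$ for some $\varepsilon<1$ and all gauges, then all its zones are singletons.*

**Proof.** Suppose that $a$ lies in a larger zone. Choose $u$ such that $a$ is the only maximiser of $\langle u;\cdot\rangle$ on $A$. There is then an $x$ with $\langle u;g_Z\rangle\le\langle u;x\rangle<\langle u;a\rangle$ for all $Z$.

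Take $\nu(v)=\max\{\langle u;v\rangle,0\}+\theta\|v\|_2$ and let $\theta\downarrow0$. Then $\tilde f_\nu(x)\to0$, whereas $f_\nu(x)\ge w_a\langle u;a-x\rangle>0$. □

One might still hope to reach a size nearly linear in $p$, as for a known distance, by giving up zones and centroids. We show that this is impossible for every $d\ge2$.

Call a finite set $B\subset\mathbb R^d$ with positive weights a *substitute* for $A$ if its objective $f^B_\nu$, defined as in (1), satisfies $K^{-1}f_\nu(X)\le f^B_\nu(X)\le Kf_\nu(X)$ for some finite $K$, all norms $\nu$ and all choices $X$ of $p$ locations. The configuration used below is a $d$-dimensional variant of the number field construction of Pohoata (2026) for points and lines in the plane.

**Theorem 10.** *Let $d\ge2$ and $\gamma>0$. For every sufficiently large $p$ there is an equally weighted set $A\subset\mathbb R^d$ all of whose substitutes have at least $p^{(d+1)/2-\gamma}$ points.*

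**Proof.** Fix a squarefree positive integer $Q$ with $D>1/\gamma$ positive divisors. The numbers $\sqrt m$, $m\mid Q$, are linearly independent over $\mathbb Q$. Let $\Omega(k)$ be the set of numbers $\xi=\sum_{m\mid Q}\xi_m\sqrt m$ with integers $|\xi_m|\le k$, and call $\xi_1$ the rational part of $\xi$. A product of two members of $\Omega(k)$ lies in $\Omega(DQk^2)$. The rational part of $\xi^2$ is $\sum_mm\xi_m^2$, which is positive unless $\xi=0$.

Let $k$ be the largest integer with $(6dDQk^2+1)^D\le p$, and put

$$P=\big\{(x,\langle x;x\rangle+s)\ \big|\ x\in\Omega(k)^{d-1},\ s\in\Omega(k^2),\ s\text{ has rational part }0\big\}.$$

For large $p$ its size $n=(2k+1)^{D(d-1)}(2k^2+1)^{D-1}$ satisfies

$$\kappa\,p^{(d+1)/2-1/D}\le n\le p^d,\tag{18}$$

where $\kappa>0$ depends only on $d$ and $Q$.

For $a=(x,\langle x;x\rangle+s)\in P$ let $u_a=(-2x,1)$. If $b=(x',\langle x';x'\rangle+s')\in P$, then

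$$\langle u_a;b-a\rangle=\langle x'-x;x'-x\rangle+s'-s.$$

If this vanishes, its rational part shows that $x'=x$, and then $b=a$. So $\langle u_a;a\rangle$ does not belong to $T_a=\{\langle u_a;b\rangle\mid b\in P\setminus\{a\}\}$. Moreover $T_a\subset\Omega(3dDQk^2)$, so $|T_a|\le p$. The function

$$h_a(z)=\min_{t\in T_a}|\langle u_a;z\rangle-t|$$

is thus positive at $a$ and zero on the rest of $P$.

Choose $X$ with $\{\langle u_a;x_j\rangle\mid j=1,\dots,p\}=T_a$. Then $h_a(z)$ is the limit of $\min_j\nu(z-x_j)$ for the norms $\nu(v)=(\langle u_a;v\rangle^2+\theta\|v\|_2^2)^{1/2}$ as $\theta\downarrow0$. Let $A\subset P$ be nonempty and equally weighted, and let $B$ be a substitute for it. Passing to the limit in the defining inequalities gives

$$A=\bigcup_{z\in B}\{a\in P\mid h_a(z)>0\}.\tag{19}$$

The set contributed by $z$ depends only on which of the hyperplanes $\langle u_a;\cdot\rangle=t$, with $a\in P$ and $t\in T_a$, contain $z$. There are at most $np$ such hyperplanes. Those containing $z$ are determined by their common intersection, which is already the intersection of at most $d$ of them. So there are at most $(np+1)^d$ possible contributions.

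If all $2^n-1$ nonempty subsets of $P$ have substitutes of at most $M$ points, (19) gives $2^n-1\le(np+1)^{dM}$. Hence

$$M\ge\frac{n-1}{d\log_2(np+1)}.$$

By (18) and $1/D<\gamma$, the right-hand side exceeds $p^{(d+1)/2-\gamma}$ for large $p$. □

## 5. Concluding remarks

Demand can be aggregated into centroids before the distance is known, provided that the number of facilities and the skewness are bounded in advance. For fixed dimension, skewness and accuracy, the worst-case number of centroids is of order exactly $p^d$.

Two quantitative questions remain. We do not claim that the factor $C_d(\sigma/\varepsilon)^{d+1}$ is optimal, and the constants in (8) are too large for direct practical use. For arbitrary weighted points in place of centroids, Theorems 7 and 10 place the best exponent of $p$ between $(d+1)/2$ and $d$, and we do not know its value even in the plane.
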